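# Sharp Query Bounds for the Quantum Coupon Collector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum coupon collector problem, a learner must identify a $k$-element set $S\subset[n]$ from the uniform superposition $|S\rangle$ over its elements. Arunachalam et al. determined, up to constant factors, how many copies of $|S\rangle$ and reflections through $|S\rangle$ this takes. We determine the number up to an additive $O(\sqrt k)$, for every fixed success probability strictly between 0 and 1.

Let $\sin^2\theta_T=(1-k/n)(1-1/k)^T$. Given $T\ge1$ copies, $k\theta_T\pm O(\sqrt k)$ controlled reflections are necessary and sufficient. The lower bound also holds if any of the reflections are replaced by membership queries. For $1\ll n-k\ll n$, the earlier algorithm can therefore be improved by a factor of $\pi/2$ and no more. If copies and reflections are charged equally, the optimal cost for $1\ll k\ll n$ is $(1.330\ldots+o(1))k$.

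We also consider a black-box unitary that prepares $|S\rangle$ and acts arbitrarily on the rest of a sufficiently large space. If a query may apply it or its inverse under coherent control, the complexity is $2k\sin\theta_T\pm O(\sqrt k)$. All our bounds count queries, not gates.

## 1 Introduction

Let $S\subset[n]$ be an unknown set of known size $k$, where $1\le k<n$. Let $m=n-k$ and
$$|S\rangle=\frac1{\sqrt k}\sum_{i\in S}|i\rangle .$$
Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf [ABC+20] studied the cost of identifying $S$ in two models. With copies of $|S\rangle$ alone, the cost is $\Theta(k\log\min\{k,m+1\})$. Later work established that the leading term is $k\ln\min\{k,m+1\}$ [BNS24, NS24].

In the second model the learner may also apply $R_S=2|S\rangle\langle S|-\mathsf{Id}$. The total number of copies and reflections is then $\Theta(\sqrt{km})$ for $k\ge n/2$ and $\Theta(k)$ for $k\le n/2$. The algorithms behind these bounds find one element at a time by amplitude amplification. How much can be saved by doing something else? And how many reflections is a copy worth?

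As a warm-up, suppose $1\ll m\ll n$. When $j$ missing elements remain, amplitude amplification turns through an angle of about $\omega=2\sqrt{j/k}$ per reflection, so it finds the next one after about $\pi/(2\omega)$ reflections. Summing over $j$ gives $(\pi/2+o(1))\sqrt{km}$. But the success probability $\sin^2(\omega t)$ grows at its top rate $\omega$ only halfway through each search. If every search could be held at its halfway point, the total would be about $\sum_j\frac12\sqrt{k/j}\sim\sqrt{km}$. We show that this can be arranged, by letting the number of elements found be in superposition, and that nothing does better.

For general $k$, the answer depends on the angle $\theta=\arccos\sqrt{k/n}$ between $|S\rangle$ and the uniform superposition over $[n]$. Define $\theta_T\in[0,\pi/2]$ by
$$\sin\theta_T=(1-1/k)^{T/2}\sin\theta .$$
We prove that a learner with $T\ge1$ copies needs $k\theta_T\pm O(\sqrt k)$ reflections. In effect, the learner must bring an angle down to zero. A reflection subtracts $1/k$ from it, and a copy multiplies its sine by $\sqrt{1-1/k}$. Copies are the better resource while the tangent exceeds 2, so the optimal strategy changes at density $k/n=1/5$.

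The motivation for reflections in [ABC+20] is that they can be built from two calls to a unitary that prepares $|S\rangle$. We also determine the complexity with such a unitary. It is $2k\sin\theta_T\pm O(\sqrt k)$, compared with $2k\theta_T$ for simulating the optimal reflection algorithm.

**The model.** An algorithm receives $T$ copies, makes $Q$ queries interleaved with arbitrary unitaries independent of the input, and measures. Queries may be controlled. Success probability is taken in the worst case over the input. The algorithms of [ABC+20] that use reflections are exact, whereas ours have bounded error, and we make no claim about their gate complexity.

Table 1 gives the main cases. Sections 2 and 3 prove the first row, Section 4 the second, and Section 5 the third.

| Resource counted | Complexity, up to $\pm O(\sqrt k)$ | $1\ll m\ll n$ | $k=n/2$ | $1\ll k\ll n$ |
|---|---|---|---|---|
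| Reflections, given one copy (Theorems 1 and 7) | $k\theta$ | $\sqrt{km}$ | $\pi k/4$ | $\pi k/2$ |
| State-preparation queries, on a large enough space (Theorems 10 and 11) | $2k\sin\theta$ | $2\sqrt{km}$ | $\sqrt2\,k$ | $2k$ |
| Copies plus reflections (Corollary 12) | $k\theta$ if $k\ge n/5$; otherwise $k\left(\arctan2+\ln\frac{5m}{4n}\right)$ | $\sqrt{km}$ | $\pi k/4$ | $1.330\ldots k$ |

*Table 1: The cost of identifying $S$ with a fixed success probability in $(0,1)$. The last three columns show leading terms.*

At $k=n/2$, about $\pi n/8$ reflections suffice. Membership queries alone require $(1/2-o(1))n$ [FGGS99], so here reflections are strictly cheaper.

**Earlier work.** We start from the random walk on the eigenspaces of the Johnson scheme that [ABC+20] used for their lower bound on copies. The closest other work is by Belovs and Rosmanis [BR20]. They computed how reflections, state preparation, and membership queries interact with these eigenspaces, and obtained trade-offs for approximate counting up to constant factors.

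Our algorithms are specified by their Gram matrices, as in [BSS03], and use the small catalyst of Belovs and Yolcu [BY23]. The general construction of [BY23] loses a multiplicative factor that depends on the error. We make the loss additive by moving a narrow packet through the eigenspaces. Our lower bounds use exponential weights, as in the multiplicative adversary method [Amb10, Špa08]. For state preparation we also purify a random oracle, in the spirit of [Zha19, MH25].

Constant-factor savings over repeated Grover search have appeared in other settings. Ozhigov [Ozh99] gained a factor of $\sqrt2$ by overlapping consecutive searches. Weak measurements that hold a search near its halfway point lower its expected cost [FH26, S+26]. Senge [Sen26] reports computer certificates that two or three marked items are cheaper to find jointly. These works concern oracles that mark items, and do not give the bounds in Table 1.

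## 2 Upper bound on reflections

In this section we prove the following.

**Theorem 1** (Upper bound on reflections). *For every $\varepsilon\in(0,1)$ there is a $C$ such that, for all $k<n$ and $T\ge1$, the set $S$ can be identified with probability at least $1-\varepsilon$ using $T$ copies and at most $k\theta_T+C\sqrt k$ reflections.*

We first introduce the Johnson scheme (Section 2.1), profiles (Section 2.2), and a scheduling lemma (Section 2.3). The algorithm is in Section 2.4. Implicit constants in lemmas and proofs are absolute.

### 2.1 Johnson scheme

Let $\mathcal H$ have an orthonormal basis $\{e_S\}$ indexed by the $N=\binom nk$ possible sets, and let $\ell=\min\{k,m\}$. The operators on $\mathcal H$ that commute with all permutations of $[n]$ are spanned by orthogonal projectors $E_0,\dots,E_\ell$ summing to $\mathsf{Id}$ [BI84]. The range of $E_j$ is the irreducible representation of shape $(n-j,j)$. We call $j$ a *level*.

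Let $A$ be the adjacency matrix of the Johnson graph, which joins sets that share $k-1$ elements. Its eigenvalue at level $j$ is $W_j-j$, where $W_j=(k-j)(m-j)$.

Define the isometry $V:e_S\mapsto e_S\otimes|S\rangle$. We use the following identity [ABC+20, Section 3.5; see also BR20]:
$$V^\dagger E_jV=\sum_J p_J(j-J)\,E_J. \tag{1}$$
Here $p_j$ is the probability distribution on $\{-1,0,1\}$ given by
$$p_j(1)=\frac{(n-j+1)(k-j)(m-j)}{k(n-2j)(n-2j+1)},\qquad p_j(-1)=\frac{j(k-j+1)(m-j+1)}{k(n-2j+1)(n-2j+2)},$$
$$p_j(0)=\frac kn+\frac{j(n-j+1)(m-k)^2}{nk(n-2j)(n-2j+2)},$$
with $0/0=0$. These formulas come from the Krein parameters of the scheme and hold for all $k<n$. We write $\langle\cdot\rangle$ for expectation over $s\sim p_J$ when $J$ is clear.

**Lemma 2** (Sectors). *The space $\mathcal H\otimes\mathbb C^n$ is an orthogonal sum of subspaces $\mathcal S_0,\dots,\mathcal S_\ell,\mathcal S_\perp$, each invariant under $VV^\dagger$ and every $E_j$. The map $V^\dagger$ vanishes on $\mathcal S_\perp$. The map*
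$$c\otimes\chi\ \mapsto\ |c,\chi\rangle:=\sum_s c(s)E_{J+s}V\chi$$
*is an isometry from $L^2(p_J)\otimes\operatorname{ran}E_J$ onto $\mathcal S_J$. Moreover, $V\chi=|1,\chi\rangle$ and $V^\dagger|c,\chi\rangle=\langle c\rangle\chi$.*

**Proof.** Let $\chi\in\operatorname{ran}E_J$ and $\chi'\in\operatorname{ran}E_{J'}$. By (1), the vectors $E_jV\chi$ and $E_{j'}V\chi'$ are orthogonal unless $j=j'$ and $J=J'$. In that case their inner product is $p_J(j-J)$ times that of $\chi$ and $\chi'$. This gives the isometries and the orthogonality of their ranges. These ranges together contain $\operatorname{ran}V$, and we let $\mathcal S_\perp$ be their orthogonal complement. The remaining claims follow from (1). ∎

A reflection acts on $\mathcal H\otimes\mathbb C^n$ as $2VV^\dagger-\mathsf{Id}$. Within a sector, it is therefore the map $c\mapsto2\langle c\rangle-c$.

Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $p_j$. Define
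$$v_j=\sqrt{p_j(1)+p_j(-1)},\qquad \varphi_j=\arcsin\sqrt{\frac{W_j}{nk}},\qquad h_j=\max\{1,\min\{j,\ell-j\}\}.$$
The angles $\varphi_j$ decrease from $\varphi_0=\theta$ to $\varphi_\ell=0$.

We will use the following inequality. If $\alpha,\beta\in[0,\pi/2]$, $Y=\sin^2\alpha$, and $y=\sin^2\beta$, then
$$(\alpha-\beta)^2\le\frac{\pi^2}4\min\Big\{|Y-y|,\ \frac{(Y-y)^2}{y(1-y)}\Big\}. \tag{2}$$
Indeed, $Y-y=\sin(\alpha-\beta)\sin(\alpha+\beta)$, and $\sin(\alpha+\beta)$ is at least both $|\sin(\alpha-\beta)|$ and $\sin\beta\cos\beta$.

**Lemma 3** (Estimates). *Write $X\approx Y$ for $X/Y=e^{O(1/h_j)}$.*

*(a) For $1\le j\le\ell-1$, we have $1/v_j\le1/\sigma_j=O(\sqrt{k/h_j})$, $\sigma_j^2=O(p_j(0))$, and $v_j^2=O(p_j(1))$. If $j'=j\pm1$ is also in this range, then $p_{j'}(s)\approx p_j(s)$, $\sigma_{j'}\approx\sigma_j$, and $v_{j'}\approx v_j$.*

*(b) For $2\le j\le\ell-2$ and $i\in\{j-1,j\}$,*
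$$k(\varphi_i-\varphi_{i+1})\approx\frac1{2\sigma_j},\qquad 2k(\sin\varphi_i-\sin\varphi_{i+1})\approx\frac1{v_j},$$
$$\frac{\sigma_j}{v_j}\approx\cos\varphi_j,\qquad \frac{\mu_j}{v_j}=\sin\varphi_j+O(1/h_j).$$

*(c) For $0\le j<\ell$, we have $k(\varphi_j-\varphi_{j+1})=O(\sqrt{k/h_j})$.*

**Proof.** For real $x\in[1,\ell-1]$, put $D=n-2x$ and $W=(k-x)(m-x)$, and define
$$\hat p(1)=\frac{(n-x)W}{kD^2},\qquad\hat p(-1)=\frac{xW}{kD^2},\qquad\hat p(0)=\frac kn+\frac{x(n-x)(m-k)^2}{nkD^2}.$$
These sum to 1, because $4W=D^2-(m-k)^2$ and $4x(n-x)=n^2-D^2$. The corresponding moments are
$$\hat\mu=\frac W{kD},\qquad\hat v^2=\frac{nW}{kD^2},\qquad\hat\sigma^2=\frac{W(nk-W)}{k^2D^2}=\frac{W\,(k^2+x(n-x))}{k^2D^2}. \tag{3}$$
If $|x-j|\le1$, comparing factors one by one gives $p_j(s)\approx\hat p(s)$. The variance
$$\sigma^2=p(0)p(1)+p(0)p(-1)+4p(1)p(-1)$$
has positive coefficients, so $\sigma_j\approx\hat\sigma$. Likewise $v_j\approx\hat v$ and $\mu_j=\hat\mu+O(v_j^2/h_j)$. This proves the comparisons in (a).

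Now take $x=j$. We have $W/D\ge(\ell-j)/2$ and $(k^2+j(n-j))/(kD)\ge\max\{k/n,j/k\}$. Using $k/n$ when $k\ge m$ and $j/k$ otherwise, we get $\hat\sigma^2\ge h_j/(4k)$. Next, $\hat p(-1)\le\hat p(1)$. Also $\hat p(-1)\le2\hat p(0)$: if $k\ge m$ then $\hat p(0)\ge1/2$, and otherwise $\hat p(-1)\le(k-j)/(n-2j)\le k/n$. This proves the rest of (a).

Let $\varphi(x)=\arcsin\sqrt{W/(nk)}$. By (3), the derivatives of $k\varphi$ and $2k\sin\varphi$ are $-1/(2\hat\sigma)$ and $-1/\hat v$. Also $\hat\mu/\hat v=\sin\varphi$ and $\hat\sigma/\hat v=\cos\varphi$. This gives (b).

Part (c) follows from (a) and (b) when $h_j\ge2$. Otherwise, use (2) and $W_j-W_{j+1}\le n$. ∎

### 2.2 Profiles

Run an algorithm on the uniform superposition of all inputs, so that its state is a vector $\Phi$ in $\mathcal H\otimes(\text{workspace})$. The *profile* of $\Phi$ is the function $\pi(j)=\|E_j\Phi\|^2$. We call $\Phi$ *symmetric* if its reduced operator on $\mathcal H$ is $\sum_j\pi(j)E_j/\operatorname{Tr}E_j$. Vectors need not be normalized.

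Two symmetric vectors with the same profile purify the same operator. They are therefore related by a unitary on the workspace, after adding ancillas if necessary. In particular, no queries are needed to split a symmetric vector into orthogonally labelled branches holding any symmetric vectors whose profiles add up to its own.

With $T$ copies, the initial vector is symmetric, and we call its profile $\pi_T$. The target vector $N^{-1/2}\sum_Se_S\otimes|\text{name of }S\rangle$ is also symmetric, with profile $\pi_*(j)=\operatorname{Tr}E_j/N$.

**Lemma 4** (Initial and target profiles). *We have $\sum_j\pi_T(j)(\varphi_j-\theta_T)^2=O(1/k)$ and $\sum_j\pi_*(j)\varphi_j^2=O(1/k)$.*

**Proof.** Put $q=(1-1/k)^T$. The initial reduced operator has entries $(|S\cap S'|/k)^T/N$. We have
$$A^2=km\,\mathsf{Id}+(n-2)A+4A_2,$$
where $A_2$ joins each set to the $\binom k2\binom m2$ sets at distance two. Hence, for $j\sim\pi_T$, the eigenvalue $W_j-j$ has mean $kmq$ and second moment at most
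$$km\big(1+(n-2)q+(k-1)(m-1)q^2\big).$$
Its variance is thus at most $km(1-q)(1+(n-1)q)$.

Let $Y=\sin^2\varphi_j=W_j/(nk)$ and $y=\sin^2\theta_T=mq/n$. Since $1-q\le1-y$ and $j\le k$, we obtain
$$\mathbb E(Y-y)^2\le\frac{2y(1-y)}k+\frac4{k^2}.$$
Apply the first bound in (2) if $y(1-y)\le1/k$, and the second otherwise. The same calculation with $q=0$ applies to $\pi_*$. ∎

### 2.3 Scheduling

We want to carry mass from a level $a$ to a level $b>a$. Write $\mathbf 1_j$ for a unit mass at level $j$. For each $a\le J<b$ we will have a *move* that changes the profile by
$$\delta_J=\beta_J(\mathbf 1_{J+1}-\mathbf 1_J)+(1-\beta_{J-1})(\mathbf 1_J-\mathbf 1_{J-1}),$$
where $\beta_J\in[0,1]$ and $\beta_{a-1}=\beta_{b-1}=1$. These changes add up to $\mathbf 1_b-\mathbf 1_a$.

Move $J$ occupies mass $u_J(s)$ at level $J+s$ while it runs. We will perform each move in many small installments, starting move $J+1$ a time $\Delta_J>0$ after move $J$. The lemma below says that the required mass is always available, provided we add a small reserve.

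Fix $L\ge\sqrt k$, and put $h(j)=\max\{1,\min\{j-a,b-j\}\}$, so that $h(j)\le h_j$. Call the data $(\Delta_J,\beta_J,u_J)$ *regular* if the following hold, with $h=h(J)$.

- **(R1)** $\Delta_J$ and $u_J$ are $O(Lh^{-1/2})$.
- **(R2)** Between consecutive values of $J$, both $\Delta_J$ and $u_J$ change by $O(Lh^{-3/2})$, and $\beta_J$ changes by $O(1/h)$.
- **(R3)** $\sum_su_J(s)=\Delta_J+O(Lh^{-3/2})$ and $\sum_ss\,u_J(s)=(\beta_J-\frac12)\Delta_J+O(1+Lh^{-3/2})$.

For bounded $h$, conditions (R2) and (R3) follow from (R1).

Fix a smooth nondecreasing function $G$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\gamma\in(0,1]$, set
$$\lambda=\gamma/L,\qquad t_J=\sum_{a\le i<J}\Delta_i,\qquad G_J(t)=G(\lambda(t-t_J)).$$
Thus $G_J(t)$ will be the fraction of move $J$ performed by time $t$.

**Lemma 5** (Scheduling). *For regular data and any fixed constant $K_0$, there is a profile $\rho$ of total mass $O(\gamma)$ such that, for all real $t$ and all levels $j\in[a-1,b]$,*
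$$\Big(\mathbf 1_a+\rho+\sum_JG_J(t)\delta_J\Big)(j)\ \ge\ \sum_JG_J'(t)\,u_J(j-J)+K_0\lambda^2Lh(j)^{-1/2}. \tag{4}$$

**Proof.** If $j\in\{a-1,a,b\}$, the left side without $\rho$ is nonnegative and the right side is $O(\gamma)$.

Otherwise, write $h=h(j)$, $z=\lambda(t-t_j)$, and $\eta=\lambda\Delta_j=O(\gamma h^{-1/2})$. The left side without $\rho$ equals
$$\beta_{j-1}\big(G(z+\lambda\Delta_{j-1})-G(z)\big)+(1-\beta_j)\big(G(z)-G(z-\eta)\big).$$
By (R2) and Taylor's theorem, this is
$$\eta\,G'(z)+(\beta_j-\tfrac12)\eta^2G''(z)+O(\gamma h^{-3/2}).$$
Similarly, the sum on the right side of (4) equals
$$\lambda\sum_s\big(G'(z)+s\eta\,G''(z)\big)u_j(s)+O(\gamma h^{-3/2}).$$
By (R3), the two expressions agree up to $O(\gamma h^{-3/2}+\lambda\eta)$.

We can therefore take $\rho(j)$, for levels in $[a-1,b]$, to be a large constant times $\gamma h(j)^{-3/2}+\lambda^2Lh(j)^{-1/2}$. Since $b-a\le k\le L^2$, its total mass is $O(\gamma+\lambda^2L\sqrt k)=O(\gamma)$. ∎

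### 2.4 Upper bound

**Lemma 6** (Transport). *Let $a<b$ and $\gamma\in(0,1]$. Put $L=\sqrt k$ if $a\ge1$, and $L=\sqrt k+\sqrt{n/k}$ if $a=0$. There is a profile $\rho$ of mass $O(\gamma)$ such that symmetric vectors with profiles $\mathbf 1_a+\rho$ and $\mathbf 1_b+\rho$ can be converted into each other with at most $k(\varphi_a-\varphi_b)+L/\gamma+1$ reflections.*

**Proof.** We omit the subscript $J$ on $p,\mu,\sigma$. Set $\Delta_J=k(\varphi_J-\varphi_{J+1})$. For $a\le J<b-1$, set $\beta_J=p(1)(1-\mu)/\sigma^2$. Then
$$\beta_J=\frac{p(1)\,(p(0)+2p(-1))}{\sigma^2},\qquad1-\beta_J=\frac{p(-1)\,(p(0)+2p(1))}{\sigma^2}. \tag{5}$$

*The moves.* Let $\chi_J$ purify $E_J/\operatorname{Tr}E_J$. For real $c$, the vector $|c,\chi_J\rangle$ is symmetric, because $V$ commutes with permutations. It has mass $p(s)c(s)^2$ at level $J+s$. Define
$$x=\frac1{2\sqrt\sigma},\qquad f(s)=\frac{\delta_J(J+s)}{4x\,p(s)},\qquad u_J(s)=p(s)(x-f(s))^2.$$
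The only vanishing denominator occurs for $J=0$ and $s=-1$. There the numerator also vanishes, and we put $f(s)=0$.

Since $\langle f\rangle=0$, one reflection maps $|x-f,\chi_J\rangle$ to $|x+f,\chi_J\rangle$. This occupies mass $u_J$ and changes the profile by $4xpf=\delta_J$.

*Regularity.* Put $y_J(s)=\sigma\,\delta_J(J+s)/\sqrt{p(s)}$, so that $u_J=(\sqrt p-y_J)^2/(4\sigma)$.

We first check that $y_J=O(1)$. For $s=0,1$, this follows from Lemma 3(a), or from $\sigma^2=p(0)p(1)$ if $J=0$. For $s=-1$, either $1-\beta_{J-1}=0$, or (5) and Lemma 3(a) show that $|y_J(-1)|$ is within a constant factor of $\sqrt{p(-1)}(1+\mu)/\sigma\le1$. Now (R1) follows from Lemma 3(a,c) and $1/\sigma_0=\sqrt{n/k+n/m}$, where $n/m\le2k$.

Suppose $h=h(J)\ge4$. By Lemma 3(a), both quantities in (5) change by a factor $1+O(1/h)$ between neighboring levels. Together with $\sigma^2=O(p(0))$, this shows that $y_J$ changes by $O(1/h)$, and that
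$$y_J(s)=\sqrt{p(s)}\,\zeta(s)+O(1/h),\qquad\text{where }\zeta(s)=\frac{s-\mu}\sigma .$$
With Lemma 3(b), this gives (R2). For (R3), substitute $s=\mu+\sigma\zeta$ to get
$$\langle(1-\zeta)^2\rangle=2,\qquad\langle s(1-\zeta)^2\rangle=2\mu+\sigma\langle\zeta^3\rangle-2\sigma,\qquad2\beta_J-1=\frac{\langle s^2\zeta\rangle}\sigma=2\mu+\sigma\langle\zeta^3\rangle.$$
Up to $O(1/(\sigma h))$, the two sums in (R3) are therefore $1/(2\sigma)$ and $(\beta_J-\frac12)/(2\sigma)-\frac12$. Since $\Delta_J\approx1/(2\sigma)$, this proves (R3).

*The algorithm.* After $t$ reflections, the profile will be $\mathbf 1_a+\rho+\sum_JG_J(t)\delta_J$. Put
$$g_J(t)=G_J(t+1)-G_J(t)=G_J'(t)+O(\lambda^2).$$
By (4) with a suitable $K_0$, there is enough mass to split off the branches $\sqrt{g_J(t)}\,|x-f,\chi_J\rangle$ for all $J$ at once. One controlled reflection acts on all these branches and leaves the rest alone. This produces the profile for time $t+1$.

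All moves are complete by time $t_b+1/\lambda$, and $t_b=k(\varphi_a-\varphi_b)$. The reverse conversion is the inverse circuit. ∎

**Proof of Theorem 1.** Give each pair of levels $(a,b)$ the weight $\pi_T(a)\pi_*(b)$. Call the pair *good* if $|\varphi_a-\theta_T|$ and $\varphi_b$ are both at most $1/\sqrt{\gamma k}$. If $k/n<\gamma$, also require $a,b\ge1$.

Since $T\ge1$, we have $\pi_T(0)=\mathbb E_{S,S'}(|S\cap S'|/k)^T\le k/n$. Also $\pi_*(0)=1/N\le k/n$. By Lemma 4 and Markov's inequality, the pairs that are not good have total weight $O(\gamma)$.

For every good pair with $a\ne b$, Lemma 6 carries mass from $a$ to $b$ with at most
$$Q=k\theta_T+O(\gamma^{-3/2}\sqrt k)$$
reflections. Run these conversions in orthogonal branches, each scaled to the weight of its pair, and let the other branches idle.

The resulting circuit expects the initial vector together with an orthogonal reserve of squared norm $O(\gamma)$. It ends within distance $O(\sqrt\gamma)$ of a symmetric vector with profile $\pi_*$. Following [BY23], we run it without the reserve. By unitarity, this changes the output by $O(\sqrt\gamma)$.

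A final workspace unitary and a measurement now give $S$ with average failure probability $O(\gamma)$. Relabelling $[n]$ by a random permutation makes this a worst-case guarantee. Take $\gamma$ to be a small multiple of $\varepsilon$. ∎

If no copy is supplied, one can be prepared by amplitude amplification with $O(\sqrt{n/k})$ additional reflections.

## 3 Lower bound on reflections

In this section we show that Theorem 1 is optimal up to the additive term, even for algorithms that rarely succeed.

**Theorem 7** (Lower bound on reflections). *For every $\varepsilon\in(0,1)$ there is a $C$ such that the following holds for all $k<n$ and $T\ge0$. An algorithm with $T$ copies, and at most $k\theta_T-C\sqrt k$ reflections and membership queries in total, identifies a uniformly random $S$ with probability at most $\varepsilon$.*

Sections 3.1 and 3.2 develop tools that we reuse in Section 4. The proof is in Section 3.3.

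### 3.1 Weighted inner products

Constants and mean-zero functions are orthogonal in $L^2(p)$. They stay nearly orthogonal under a slowly varying weight.

**Lemma 8.** *Let $p$ be a distribution on $\{-1,0,1\}$ with standard deviation $\sigma$. Let $w>0$ satisfy $|\ln w(s+1)-\ln w(s)|\le\iota$, where $\iota=O(1)$. Then every $\xi$ with $\langle\xi\rangle=0$ satisfies*
$$|\langle w\xi\rangle|\le\kappa\,\langle w\rangle^{1/2}\langle w|\xi|^2\rangle^{1/2},\qquad\text{where }\kappa=\sigma\iota\,(1+O(\iota^2)).$$

**Proof.** Let $t=1/\langle1/w\rangle$. By Cauchy–Schwarz,
$$|\langle w\xi\rangle|^2=|\langle(w-t)\xi\rangle|^2\le\langle(w-t)^2/w\rangle\langle w|\xi|^2\rangle=(\langle w\rangle-t)\langle w|\xi|^2\rangle.$$
Moreover,
$$1-\frac t{\langle w\rangle}\le\langle w\rangle\langle1/w\rangle-1=\sum_{s<s'}4p(s)p(s')\sinh^2\Big(\frac12\ln\frac{w(s)}{w(s')}\Big).$$
The claim follows because $\sigma^2=\sum_{s<s'}p(s)p(s')(s-s')^2$. ∎

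### 3.2 The potential

Let $F(\varphi)=k\varphi$. Everything in this subsection also holds for $F(\varphi)=2k\sin\varphi$. Fix an integer $K\ge2$, to be chosen as a large absolute constant, and define
$$\lambda=\frac1{\sqrt k},\qquad\nu_i=\max\Big\{0,1-\frac K{h_i}\Big\},\qquad\tau_j=\sum_{i=j}^{\ell-1}\nu_i\big(F(\varphi_i)-F(\varphi_{i+1})\big).$$
The factors $\nu_i$ will absorb the errors in Lemma 3. They cost little, since Lemma 3(c) gives
$$0\le F(\varphi_j)-\tau_j\le\sum_iO\big(K\sqrt k\,h_i^{-3/2}\big)=O(K\sqrt k). \tag{6}$$
Define $\|\Phi\|_\tau^2=\sum_je^{-\lambda\tau_j}\|E_j\Phi\|^2$.

**Lemma 9.** *Suppose an algorithm acts, jointly with the input register, as an isometry $\mathcal A$ with $\|\mathcal A\Phi\|_\tau^2=O(e^{\lambda Q})\|\Phi\|_\tau^2$ for all $\Phi$. If $c\ge1$ and $Q\le F(\theta_T)-3c\sqrt k$, then its average success probability with $T$ copies is $O(1/c^2)$.*

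**Proof.** Write the initial vector as $\Phi_1+\Phi_2$, where $\Phi_1$ is its part on the levels with $F(\varphi_j)\ge F(\theta_T)-c\sqrt k$. By Lemma 4, $\|\Phi_2\|=O(1/c)$.

Let $P$ project onto the levels with $F(\varphi_j)\le c\sqrt k$. By (6) and the hypothesis,
$$\|P\mathcal A\Phi_1\|^2=O\big(e^{2c+\lambda Q-\lambda F(\theta_T)}\big)=O(e^{-c}).$$

We may assume that the final measurement $\{M_S\}$ is projective. Let $\Pi=\sum_Se_Se_S^\dagger\otimes M_S$ be the projector onto success. Each $E_j$ has constant diagonal, so $\Pi E_j\Pi=\pi_*(j)\Pi$. Lemma 4 then gives $\|\Pi(\mathsf{Id}-P)\|=O(1/c)$. The norm of the successful part of the final state is at most
$$\|\Phi_2\|+\|P\mathcal A\Phi_1\|+\|\Pi(\mathsf{Id}-P)\|=O(1/c).\qquad∎$$

### 3.3 Lower bound

**Proof of Theorem 7.** We show that a query multiplies $\|\Phi\|_\tau^2$ by at most $e^{\lambda+O(\lambda^2)}$. There are $Q\le2k$ queries, so $\lambda^2Q\le2$. Workspace unitaries preserve the potential, and hence Lemma 9 finishes the proof.

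*Reflections.* On $\mathcal S_\perp$, a reflection is $-\mathsf{Id}$. On $\mathcal S_J$, it maps $\alpha+\xi$ to $\alpha-\xi$, where $\alpha$ is constant and $\langle\xi\rangle=0$. Apply Lemma 8 with $w(s)=e^{-\lambda\tau_{J+s}}$. It shows that both quantities $\langle w|\alpha\pm\xi|^2\rangle$ lie within a factor $1\pm\kappa$ of $\langle w\rangle|\alpha|^2+\langle w|\xi|^2\rangle$.

If $h_J<K$, then $w$ is constant and we can take $\kappa=0$. Otherwise, Lemma 3(b) allows
$$\iota=\frac\lambda{2\sigma_J}\Big(1-\frac K{2h_J}\Big)\big(1+O(1/h_J)\big).$$
Here $\iota^2=O(1/h_J)$ by Lemma 3(a), and neither implicit constant depends on $K$. So $\kappa\le\lambda/2$ for large enough $K$. The potential grows by a factor of at most $(1+\kappa)/(1-\kappa)\le e^{\lambda+O(\lambda^2)}$.

*Membership queries.* Up to workspace unitaries, a query to the index $i$ is a controlled application of $2\Pi_i-\mathsf{Id}$, where $\Pi_i$ projects $\mathcal H$ onto the sets containing $i$. The range of $\Pi_i$ carries the Johnson scheme with parameters $(n-1,k-1)$. Call its projectors $E'_J$.

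Each $\Pi_iE_j\Pi_i$ commutes with the permutations fixing $i$, so it is a combination of the $E'_J$. By the branching rule, $\operatorname{ran}E'_J\subseteq\operatorname{ran}(E_J+E_{J+1})$. Thus (1) and Lemma 2 have analogues in which $V$ is the inclusion of $\operatorname{ran}\Pi_i$ and $p_J$ is a distribution $p'_J$ on $\{0,1\}$.

The operator $\Pi_iA\Pi_i$ is the adjacency matrix of the smaller Johnson graph. Its eigenvalue on $E'_J$ is $W_J-J-(m-J)$. The eigenvalues of $A$ at levels $J$ and $J+1$ differ by $n-2J$, so $p'_J(1)=(m-J)/(n-2J)$.

The variance of $p'_J$ is therefore $W_J/(n-2J)^2$. When $h_J\ge K$, this is at most $\hat\sigma^2\approx\sigma_J^2$ by (3). The argument for reflections now applies unchanged.

Finally, a controlled query is a direct sum of the operators above and the identity, so it obeys the same bound. ∎

## 4 Learning from a state-preparation unitary

In this section the learner has a black-box unitary $U$ with $U|0\rangle=|S\rangle$. It acts on a space containing $\mathbb C^n$ and a known unit vector $|0\rangle$ orthogonal to $\mathbb C^n$. As in [BR20], nothing else is promised about $U$, and the algorithm must work for every such unitary. One query applies $U\oplus U^\dagger\oplus\mathsf{Id}$, so the direction may be chosen in superposition, as in [BY23].

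### 4.1 Upper bound

A reflection can only negate the component along $|S\rangle$. Between a call to $U^\dagger$ and a call to $U$, the learner can change that component freely.

**Theorem 10** (Upper bound for state preparation). *For every $\varepsilon\in(0,1)$ there is a $C$ such that, for all $k<n$ and $T\ge0$, the set $S$ can be identified with probability at least $1-\varepsilon$ using $T$ copies and at most $2k\sin\theta_T+C\sqrt k$ queries.*

**Proof.** We modify Lemma 6, taking $L=\sqrt k$ even when $a=0$. Set $\Delta_J=2k(\sin\varphi_J-\sin\varphi_{J+1})$, and set $\beta_J=p(1)/v^2$ for $a\le J<b-1$. Define
$$x=\frac1{2\sqrt v},\qquad f(\pm1)=\frac{\delta_J(J\pm1)}{4x\,p(\pm1)},\qquad f(0)=0,\qquad\alpha_\pm=\langle f\rangle\pm x.$$
By Lemma 2,
$$|f\pm x,\chi_J\rangle=\alpha_\pm V\chi_J+\xi,$$
with the same vector $\xi\in\ker V^\dagger$ for both signs.

*The moves.* A move now has two halves.

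1. Apply $U^\dagger$ to $|f-x,\chi_J\rangle$, obtaining $\alpha_-\chi_J|0\rangle+U^\dagger\xi$. The two terms are distinguished by whether the query register holds $|0\rangle$. Return the first to level $J$ of the profile, and store the second in a separate branch.
2. Take mass $\alpha_+^2$ from level $J$ and form $\alpha_+\chi_J|0\rangle+U^\dagger\xi$. Apply $U$ to obtain $|f+x,\chi_J\rangle$.

Only the stored vector depends on the choice of $U$, and its content is never altered. So the move works for every $U$. Its net effect on the profile is $4xpf-4x\langle f\rangle\mathbf 1_J=\delta_J$.

At query $t+1$, perform first halves with weights $g_J(t)$ and second halves with weights $g_J(t-1)$. Before this query, the completed moves account for the profile $\mathbf 1_a+\rho+\sum_JG_J(t-1)\delta_J$. Out of this profile, the moves that are starting or unfinished require mass
$$\big(g_J(t)+g_J(t-1)\big)p(s)(f(s)-x)^2+g_J(t-1)(\alpha_+^2-\alpha_-^2)\,[s=0]$$
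at level $J+s$. Lemma 5 at time $t-1$ supplies this mass, provided the data are regular with
$$u_J(s)=2p(s)(f(s)-x)^2+4x\langle f\rangle\,[s=0].$$

*Regularity.* Put $y_J=\sqrt p\,f/x$. Its entries are $y_J(1)=v\beta_J/\sqrt{p(1)}$, $y_J(0)=0$, and $y_J(-1)=-v(1-\beta_{J-1})/\sqrt{p(-1)}$. These are $O(1)$ by Lemma 3(a), or directly if $J=0$. Both terms of $u_J$ are thus $O(1/v)$. Now (R1) follows from Lemma 3(a,c) and $1/v_0=\sqrt{n/m}\le\sqrt{2k}$.

For $h=h(J)\ge4$, Lemma 3(a) gives $y_J(s)=s\sqrt{p(s)}/v+O(1/h)$. With Lemma 3(b), this gives (R2). Up to $O(1/(vh))$, we may compute the sums in (R3) with $f(s)=xs/v$. This gives
$$\sum_su_J(s)=4x^2=\frac1v,\qquad\sum_ss\,u_J(s)=\frac1{2v}\Big(\frac\mu{v^2}-2v+\mu\Big)=\frac{\beta_J-\frac12}v+O(1).$$
Since $\Delta_J\approx1/v$, condition (R3) holds.

Thus transport from $a$ to $b$ takes at most $2k(\sin\varphi_a-\sin\varphi_b)+\sqrt k/\gamma+2$ queries. We finish as in the proof of Theorem 1, except that level 0 no longer needs to be excluded. The average-case guarantee holds for every assignment of unitaries to sets, so random relabelling again gives a worst-case guarantee. ∎

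### 4.2 Lower bound

For the matching bound, we construct a unitary that stops the learner from tampering with the stored vectors.

**Theorem 11** (Lower bound for state preparation). *For every $\varepsilon\in(0,1)$ there is a $C$ such that the following holds for all $k<n$ and $T\ge0$, provided the dimension of $U$ is sufficiently large in terms of $n$ and $\varepsilon$. Every algorithm with $T$ copies and $Q\le2k\sin\theta_T-C\sqrt k$ queries succeeds with probability at most $\varepsilon$ on some $S$ and some $U$ preparing $|S\rangle$.*

**Proof.** We have $Q<2k$. By enlarging $C$, we may assume that $k$ exceeds any given absolute constant.

*The unitary.* Work on $\mathbb C|0\rangle\oplus\mathbb C^n\oplus\mathbb C^M$. Let $P_S=\mathsf{Id}_n-|S\rangle\langle S|$. For an $M\times n$ matrix $\Gamma$, define
$$U_{S,\Gamma}=|S\rangle\langle0|+|0\rangle\langle S|+\Gamma P_S+P_S\Gamma^\dagger+(\mathsf{Id}_M-\Gamma P_S\Gamma^\dagger). \tag{7}$$
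If $\Gamma$ is an isometry, this is a unitary equal to its own inverse. It exchanges $|0\rangle$ with $|S\rangle$, and exchanges each $\xi\in\mathbb C^n$ orthogonal to $|S\rangle$ with $\Gamma\xi$.

Let $\Gamma$ have independent real Gaussian entries of variance $1/M$. Our hard input has $S$ uniform and uses the isometry $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$. This isometry is within $\|\Gamma^\dagger\Gamma-\mathsf{Id}\|$ of $\Gamma$, and that quantity tends to zero in every moment as $M\to\infty$. So we may use $\Gamma$ itself in (7), changing the average success probability by $o(1)$. Here and below, $o(1)$ refers to $M\to\infty$ and is uniform over algorithms.

*Purification.* Identify the $L^2$ space of the Gaussian entries with the symmetric Fock space over $\mathbb C^M\otimes\mathbb C^n$. This register starts in the vacuum. The entry $\Gamma_{zi}$ acts on it as $(a_{zi}^\dagger+a_{zi})/\sqrt M$, where $a^\dagger_{zi}$ and $a_{zi}$ are the creation and annihilation operators. Each query creates at most two particles.

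On states with at most $r$ particles, the annihilation part of $\Gamma$ has norm at most $\sqrt{nr/M}$, by Cauchy–Schwarz. The creation part
$$B_0=\frac1{\sqrt M}\sum_{z,i}|z\rangle\langle i|\otimes a_{zi}^\dagger$$
satisfies $B_0^\dagger B_0=\mathsf{Id}+O(nr/M)$, by the commutation relations. Only $r=O(k)$ is relevant. With a further error of $o(1)$, we may therefore replace $\Gamma$ in (7) by the isometry $B=B_0(B_0^\dagger B_0)^{-1/2}$. Queries are now unitary again.

The isometry $B$ does not depend on $S$, and it adds exactly one particle. It also commutes with applying the same unitary to every $\mathbb C^n$ factor, in the query register and in the particles. Hence it conserves the number of these factors that are in the state $|S\rangle$.

Call a vector *clean* if, in its component along each $e_S$, all particles lie in $\mathbb C^M\otimes|S\rangle^\perp$. The vacuum is clean, and queries preserve cleanness. By the same conservation law, $B^\dagger$ maps clean vectors into $\ker V^\dagger$. So a clean vector has the form on the left below, and a query acts on it as
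$$\alpha|0\rangle+(V\alpha'+\xi')+B\xi+\omega\ \longmapsto\ \alpha'|0\rangle+(V\alpha+\xi)+B\xi'+\omega, \tag{8}$$
where $\xi,\xi'\in\ker V^\dagger$, and $\omega$ lies in the $\mathbb C^M$ part with $B^\dagger\omega=0$.

*The potential.* Define $\lambda$, $\nu_i$, and $\tau_j$ as in Section 3.2, with $F(\varphi)=2k\sin\varphi$. Give level $j$ with $r$ particles the weight
$$w_r(j)=\exp\Big(-\lambda\Big(1-\frac r{2k}\Big)\tau_j\Big).$$
By (8), a query now adds at most one particle, so $r\le Q<2k$. The weight is $e^{-\lambda\tau_j}$ initially and at least $e^{-\lambda\tau_j}$ at the end. By Lemma 9, it suffices to show that a query multiplies the weighted squared norm of a clean vector by at most $e^{\lambda+O(\lambda^2)}$.

The isometry $B$ commutes with every $E_j$ and raises $r$ by one. In view of (8), it is thus enough to show, for each $r$, that the two quantities
$$N_1=\|V\alpha+\xi\|_{w_r}^2,\qquad N_2=\|\alpha\|_{w_r}^2+\|\xi\|_{w_{r+1}}^2\qquad(\xi\in\ker V^\dagger)$$
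are within a factor $e^{\lambda+O(\lambda^2)}$ of each other. Both split over the sectors of Lemma 2. On $\mathcal S_\perp$ the claim holds because $w_{r+1}(j)/w_r(j)=e^{\lambda\tau_j/(2k)}\in[1,e^\lambda]$.

*One sector.* On $\mathcal S_J$, write $\varphi=\varphi_J$ and $h=h_J$. Normalize the weight to $w(s)=w_r(J+s)/w_r(J)$. Working coordinate by coordinate, we may take $\alpha$ to be a scalar and $\xi$ a mean-zero function. Put $Z^2=\langle w|\xi|^2\rangle$. By (6) and Lemma 3(c), $\tau_{J+s}/(2k)=\sin\varphi+O(\lambda)$. Hence
$$N_2=|\alpha|^2+\big(1+\lambda\sin\varphi+O(\lambda^2)\big)Z^2.$$
If $h<K$, then $w=1$ and $N_1=|\alpha|^2+Z^2$, and we are done.

Otherwise, put $\nu=(1-r/(2k))\nu_J$, so that $0\le\nu\le1-K/h$. We have $\nu_{J-1}=\nu_J+O(1/h)$, and Lemma 3(b) gives
$$\ln w(\pm1)=\pm\lambda\big(\nu+O(1/h)\big)/v_J.$$
In particular, $\ln w=O(h^{-1/2})$ and $\langle\ln^2w\rangle=O(\lambda^2)$. By Lemmas 3(b) and 8, we have $\langle w\rangle=1+\lambda x+O(\lambda^2)$ and $\kappa\le\lambda y$, where
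$$|x-\nu\sin\varphi|\le K_1/h,\qquad y=g\cos\varphi,\qquad g=\nu+K_1/h,$$
and the constant $K_1$ does not depend on $K$. It follows that
$$|N_1-N_2|\le\big(\lambda\|X\|+O(\lambda^2)\big)\big(|\alpha|^2+Z^2\big),\qquad\text{where }X=\begin{pmatrix}x&y\\y&-\sin\varphi\end{pmatrix}.$$

Choose $K\ge3K_1$. Then $g+2K_1/h\le1$, and therefore $0\le g(1\pm\sin\varphi)\le1\pm x$ for both signs. This gives
$$y^2\le g(1+\sin\varphi)(1-\sin\varphi)\le(1\pm x)(1\mp\sin\varphi).$$
So both matrices $\mathsf{Id}\pm X$ are positive semidefinite, and $\|X\|\le1$. Since $N_2\ge|\alpha|^2+Z^2$, we get $|N_1/N_2-1|\le\lambda+O(\lambda^2)$, as required.

Lemma 9 bounds the average success probability by $O(1/C^2)+o(1)$. This is below $\varepsilon$ for large enough $C$ and $M$. ∎

## 5 Counting copies and reflections together

We finish with the measure used in [ABC+20], in which a copy and a reflection each cost one unit.

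**Corollary 12** (Total cost). *Fix a success probability in $(0,1)$. The minimum total number of copies and reflections needed to identify $S$ is*
$$\begin{cases}k\arccos\sqrt{k/n}\ \pm\ O(\sqrt k)&\text{if }k\ge n/5,\\[4pt] k\left(\arctan2+\ln\dfrac{5m}{4n}\right)\pm O(\sqrt k)&\text{if }k\le n/5,\end{cases}$$
*where the implicit constants depend only on the success probability. The same holds if membership queries are also allowed at unit cost.*

**Proof.** By Theorems 1 and 7, the cost is $\min_T(T+k\theta_T)\pm O(\sqrt k)$. Rounding $T$ up to a positive integer costs at most 1. We may assume $k\ge2$, and $T\le2k$ because $T=0$ gives a value of at most $\pi k/2$.

Write $\varphi=\theta_T$. Then $T=2k\ln(\sin\theta/\sin\varphi)+O(1)$, so we must minimize
$$\varphi+2\ln\frac{\sin\theta}{\sin\varphi}\qquad\text{over }0<\varphi\le\theta.$$
The derivative is $1-2\cot\varphi$, so the minimum is at $\varphi=\min\{\theta,\arctan2\}$. Finally, $\tan\theta=\sqrt{m/k}$ is at most 2 exactly when $k\ge n/5$, and $\sin^2(\arctan2)=4/5$. ∎

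Our lower bounds also apply to algorithms that never err, but our algorithms incur an error by omitting the reserve. Can exact algorithms attain the same leading constants? The proof of Theorem 11 also uses many extra dimensions, and we do not know the optimal constant when the preparing unitary acts only on $\mathbb C|0\rangle\oplus\mathbb C^n$.
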